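# The Two-Thirds Threshold for Triclustering from Slice Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-slice clustering (MSC) searches for a tricluster of a 3-order tensor through the top eigenpairs of its matrix slices. Its guarantees assume a rank-one signal in Gaussian noise. We determine what the top slice eigenvalues guarantee when no model is assumed. Let $\rho_a$ be the share of the squared norm carried by the $r$ largest eigenvalues of the slices in mode $a$. For every nonzero real tensor and $0<\eta\le 1/2$, we find a sum of rank-one triclusters that explains a share at least $\rho_1+\rho_2+\rho_3-2-\eta$. Each index lies in at most $\exp((r/\eta)^{O(1)})$ triclusters, whatever the dimensions. Conversely, lower bounds on the $\rho_a$ guarantee no more than $\max(\rho_1+\rho_2+\rho_3-2,0)$ when the overlap is bounded. In particular, we give tensors in which every slice has share at least $2/3$ and MSC reports perfect similarity, while triclusters of bounded overlap explain a vanishing share. For two modes and tensor biclustering, the analogous guarantee fails even when both shares are arbitrarily close to one.

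## 1 Introduction

Suppose that the activity of $m_1$ genes is recorded in $m_2$ tissues on $m_3$ days. A group of genes that acts together in some tissues during some days leaves a rank-one block, or tricluster, in the resulting tensor. Fixing one gene, one tissue or one day gives a matrix slice, in which the block appears as a rank-one matrix. Since matrices are easy to decompose, it is tempting to reason backwards and infer triclusters from the spectra of the slices.

Andriantsiory, Ben Geloun and Lebbah [1] built multi-slice clustering (MSC) on this idea. It selects slices with similar top eigenpairs in each mode and intersects the three selections, without being told any cluster size. They also used a two-mode version for the tensor biclustering problem of Feizi et al. [9]. Later they observed that MSC can merge clusters of equal size [2], and they extended the approach to several eigenvectors per slice [3]. The analysis in [1] concerns a planted signal in Gaussian noise, a setting whose statistical and computational limits are studied by Luo and Zhang [13]. For an $n\times n\times n$ tensor, the separation theorem of [1] requires a top eigenvalue of order at least $n^2$. This is a constant share of the energy of a slice.

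We ask how far such a guarantee extends without the model. How large must that share be to force the presence of triclusters, and how much of the tensor must they then explain?

Several earlier results pass from matrices to tensors. The squared error of the truncated higher-order SVD is at most the sum of the spectral tails of the three unfoldings [6]. Unfoldings, however, are global objects: a large diagonal tensor has tails close to one although all its slices have rank one. Karam [12] relates exact notions of tensor rank under bounds on the ranks of slices. Closest to our question are the results of Chernikov and Towsner [5], Terry and Wolf [16], and Gishboliner, Shapira and Wigderson [11]. They show that a hypergraph whose links all have bounded VC-dimension is close to a bounded union of boxes, with optimal single-exponential bounds in [11]. These results measure the error against the total number of entries, so they are vacuous for sparse data. They also require the links to be almost entirely structured.

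In this paper, we answer the question for arbitrary real tensors, including those whose slices are only partly structured. We show that the error bound of [6] remains true with the tails of the slices in place of those of the unfoldings, with the same constant one and an arbitrarily small additive loss. The approximation is a sum of triclusters of unrestricted number and sizes, with overlap bounded independently of the dimensions. A matching example shows that the resulting threshold, an average share of two thirds, cannot be lowered, even if the similarity index of MSC is perfect. A further example shows that for two modes there is no threshold below one. To our knowledge, neither this inequality for general tensors nor this contrast between two and three modes was known.

Section 2 fixes the definitions. Section 3 states the guarantee and describes the construction behind it. Section 4 gives the examples that limit it, and section 5 concludes. The proofs are gathered in the supplementary material after the references.

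## 2 Problem formulation

**Notation –** Tensors are written $\mathcal T,\mathcal X,\dots$, and $\|\cdot\|_F$ is the Frobenius norm. The *energy* of a tensor or matrix is its squared Frobenius norm. The letters $i,j,k$ denote indices of modes $1,2,3$. A *box* is a product $J_1\times J_2\times J_3$ of index sets, called its *sides*. A *fiber* is the set of triples obtained by fixing two indices. We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. Constants hidden in $O(1)$ are absolute.

Let $\mathcal T\in\mathbb R^{m_1\times m_2\times m_3}$ be nonzero. For the slice $T_i=\mathcal T(i,:,:)$, let $\lambda_{i,1}\ge\lambda_{i,2}\ge\cdots$ be the eigenvalues of $T_i^tT_i$, padded with zeros.

**Definition 2.1 (Spectral share).** For an integer $r\ge1$, the share of mode 1 is
$$\rho_1=\frac1{\|\mathcal T\|_F^2}\sum_i\sum_{s\le r}\lambda_{i,s}\in[0,1].$$
The shares $\rho_2$ and $\rho_3$ are defined in the same way from the slices of modes 2 and 3.

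**Definition 2.2 (Triclustering of overlap $N$).** This is a finite sum
$$\mathcal X=\sum_t\mathbf w_t\otimes\mathbf u_t\otimes\mathbf v_t$$
in which every index of every mode belongs to the support of the corresponding factor for at most $N$ values of $t$. The share explained by such triclusterings is
$$\tau_N(\mathcal T)=1-\inf_{\mathcal X}\frac{\|\mathcal T-\mathcal X\|_F^2}{\|\mathcal T\|_F^2}=\sup_{\mathcal X\ne0}\frac{\langle\mathcal T,\mathcal X\rangle^2}{\|\mathcal T\|_F^2\|\mathcal X\|_F^2}.$$

A single term is the signal of [1], and overlap one means that the triclusters are disjoint in each mode. Every slice of a triclustering of overlap $N$ has rank at most $N$. Hence $\tau_r\le\min_a\rho_a$. Our problem is to find the best inequality in the opposite direction.

We recall how MSC treats a mode with $m$ slices. From the top eigenpairs $(\lambda_i,\mathbf v_i)$, with $\lambda=\max_i\lambda_i$, it forms
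$$c_{ii'}=\lambda^{-2}\lambda_i\lambda_{i'}|\langle\mathbf v_i,\mathbf v_{i'}\rangle|,\qquad d_i=\sum_{i'}c_{ii'}.$$
It keeps the indices above the largest gap in the sorted values $d_i$. It then discards the lowest ones until the $l$ remaining values differ by at most $l\epsilon/2+\sqrt{\log(m-l)}$. The index $\mathrm{sim}\le1$ is the mean of $c_{ii'}$ within the selected cluster, averaged over the modes.

## 3 Method

**From slices to triclusters –** Our main result makes no assumption on the dimensions or on the entries.

**Theorem 3.1.** *For every integer $r\ge1$ and every $0<\eta\le1/2$, there is $N\le\exp((r/\eta)^{O(1)})$ such that every nonzero real 3-order tensor satisfies*
$$\tau_N(\mathcal T)\ \ge\ \rho_1+\rho_2+\rho_3-2-\eta.\tag{1}$$

*Proof.* See supplementary material, section C.1.

Equivalently, the relative squared error is at most $\sum_a(1-\rho_a)+\eta$. Above the threshold, one can also insist on disjoint triclusters, at the price of a smaller share.

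**Corollary 3.2.** *If $\rho_1+\rho_2+\rho_3\ge2+2\eta$ with $\eta>0$, then $\tau_1(\mathcal T)\ge\exp(-(r/\eta)^{O(1)})$.*

*Proof.* See supplementary material, section C.2.

When no entry is much larger than the root mean square, few terms suffice, and a two-mode version holds as well.

**Proposition 3.3.** *Let $0<\eta\le1/2$, and suppose that all entries of $\mathcal T$ have absolute value at most $\omega\|\mathcal T\|_F/\sqrt{m_1m_2m_3}$. Then:*

1. *a sum of $(r\omega/\eta)^{O(1)}$ rank-one tensors explains a share at least $\rho_1+\rho_2+\rho_3-2-\eta$;*
2. *a sum of $(r\omega/\eta)^{O(1)}$ tensors of the form $X(i,j)\mathbf v(k)$ explains a share at least $\rho_1+\rho_2-1-\eta$.*

*Proof.* See supplementary material, section C.3.

We now describe the proof of Theorem 3.1. Regard the normalized squared entries as a probability distribution. Where a slice is well approximated in low rank, its two free indices are roughly independent given the fixed one. We call an entry *balanced* when this holds in all three modes. The other entries contribute almost nothing positive to $\rho_1+\rho_2+\rho_3-2$. Almost all the balanced mass can be covered by boxes of bounded overlap, possibly of very different sizes. In each box, after rescaling, we build one projection per mode and keep the part of the data that lies in the range of at least two of them. A sum-of-squares identity shows that this step loses no constant factor.

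Two of these ingredients have precedents. The covering step is in the spirit of Romashchenko's theorem [15] that three approximate conditional independences make the common information extractable, and its proof uses dependent random choice [10]. The projection step is a finite counterpart of the Efron–Stein inequality [7] in the theory of dense hypergraph limits [8].

> **Algorithm 1.** Triclustering from slice spectra
>
> **Input:** a tensor $\mathcal T$, a rank $r$, an accuracy $\eta$.
> **Output:** a triclustering $\mathcal X$ attaining (1).
>
> 1. Normalize $\mathcal T$ and compute the truncated slice decompositions (6).
> 2. Mark the balanced entries.
> 3. Compute the boxes of Lemma 4, and assign each covered entry to the first box containing it.
> 4. Choose the cut-off $L$ as in (10).
> 5. In each box, project the assigned entries below the cut-off as in Lemma 1.
> 6. Restrict each projection to the entries assigned to its box, and return the sum.

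**Computational complexity –** With exact real arithmetic and exact spectral decompositions, Algorithm 1 takes $(Nm_1m_2m_3)^{O(1)}$ operations. It needs neither the number nor the sizes of the clusters. The constants are very large, and we do not propose it as a practical replacement for MSC.

## 4 Examples

### 4.1 The threshold cannot be lowered

In each mode take $2n$ indices $s^+$ and $s^-$, $s\in[n]$, forming a positive and a negative half. Define three tensors with entries in $\{0,1\}$ by
$$\begin{aligned}
\mathcal Y_1(i,j,k)=1&\iff(j,k)=(s^+,s^-)\text{ for some }s,\\
\mathcal Y_2(i,j,k)=1&\iff(k,i)=(s^+,s^-)\text{ for some }s,\\
\mathcal Y_3(i,j,k)=1&\iff(i,j)=(s^+,s^-)\text{ for some }s.
\end{aligned}$$
The slices of $\mathcal Y_a$ have a flat nonzero spectrum in mode $a$, and rank at most one in the other two modes. Weighted sums of these tensors give the following result.

**Theorem 4.1.** *For all $\rho_1^*,\rho_2^*,\rho_3^*\in[0,1]$ and $n\ge1$, there is a tensor with $2n+1$ indices per mode such that $\rho_a\ge\rho_a^*$ for every $a$ and $r$, and*
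$$\tau_N(\mathcal T)\le(\rho_1^*+\rho_2^*+\rho_3^*-2)_++N/n\qquad\text{for every }N.$$

*Proof.* See supplementary material, section C.4.

Together with Theorem 3.1, this determines the best guarantee exactly. For every fixed $r$, with the infimum taken over tensors of all dimensions,
$$\lim_{N\to\infty}\ \inf\{\tau_N(\mathcal T):\rho_a\ge\rho_a^*\text{ for }a=1,2,3\}=(\rho_1^*+\rho_2^*+\rho_3^*-2)_+ .$$

One might hope to lower the threshold by testing every slice separately, or by adding the similarity test of MSC. Neither helps.

**Theorem 4.2.** *Let $n\ge2$ and $\mathcal T=\mathcal Y_1+\mathcal Y_2+\mathcal Y_3$.*

1. *In every slice of every mode, the top eigenvalue carries at least $2/3$ of the energy.*
2. *For every $\epsilon>0$, MSC selects one half of the indices in each mode, with $\mathrm{sim}=1$. This holds whichever of the two orientations of the slices is used in each mode.*
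3. *The selected sub-cube is either zero or a stack of $n$ identity matrices, and $\tau_N(\mathcal T)\le N/n$ for every $N$.*

*Proof.* See supplementary material, section C.4.

This tensor lies outside the Gaussian model of [1]. It limits extensions of the guarantees stated there, and does not contradict them.

### 4.2 The loss $\eta$ is necessary

Let $n$ be a power of two and let $O$ be an $n\times n$ Hadamard matrix with entries $\pm1$. Set
$$\mathcal T(i,j,k)=O_{ij}\,\big(n^{-1/2}+\mathbf 1_{j=k}\big).\tag{2}$$

**Proposition 4.3.** *For $r=1$, the tensor (2) has $\rho_1+\rho_2+\rho_3=2+n^{-1/2}$, and $\tau_N\le2N/n$ for every $N$.*

*Proof.* See supplementary material, section C.5.

With $\eta=n^{-1/2}/2$, inequality (1) therefore requires $N\ge1/(8\eta)$, and the share in Corollary 3.2 cannot exceed $8\eta^2$.

### 4.3 Comparison with tensor biclustering

A *biclustering of overlap $N$* is a sum $\sum_tX_t(i,j)\mathbf v_t(k)$. Here $X_t$ is an arbitrary matrix supported on a rectangle $I_t\times J_t$, and each index of mode 1 or 2 lies in at most $N$ of the sets $I_t$ or $J_t$.

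If $r=1$ and $\rho_1=\rho_2=1$, nonzero fibers $\mathcal T(i,j,:)$ that share an index are parallel. The connected components of the graph of nonzero fibers then express $\mathcal T$ as a biclustering of overlap one. Proposition 3.3 gives a stable version when $\omega$ is bounded. For general tensors there is none.

**Theorem 4.4.** *For every $0<\gamma<1$ there are tensors $\mathcal T_n\in\mathbb R^{2^n\times2^n\times n}$ with $\rho_1=1$ and $\rho_2\ge\gamma^2$ for $r=1$, such that every biclustering of overlap $N$ explains a share at most*
$$n^{-1/2}+2^N(N/\sqrt n)^b,\qquad b=\frac1{1+\gamma^2}-\frac12>0.$$

*Proof.* See supplementary material, section C.6.

For fixed $N$ and $\gamma$, this bound tends to zero. The construction uses the well-known small-set expansion of the noisy hypercube [4, 14]. It shows that removing the bound on the entries is not a formality: it is possible with three modes and impossible with two.

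## 5 Conclusion and future work

Without a statistical model, the top slice eigenvalues certify triclusters of bounded overlap exactly when their average share exceeds two thirds. The certified share tends to $\rho_1+\rho_2+\rho_3-2$ as the allowed overlap grows. Keeping any fixed number of eigenvalues per slice does not move this threshold, and neither does a perfect similarity index on half of the slices of each mode.

We have not determined the optimal overlap. For $r=1$ it lies between order $1/\eta$ and $\exp(\eta^{-O(1)})$. A polynomial bound would be a first step towards a usable certificate. Tensors of order four and higher also remain to be treated.

---

# Supplementary Material

## A A projection lemma

Let $\Omega=\Omega_1\times\Omega_2\times\Omega_3$, where each $\Omega_a$ is a finite set with positive weights of sum at most one. Integrals, scalar products and the norm $\|\cdot\|$ of functions refer to these weights.

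A function $x$ of two of the three variables is *$L$-tame* if $x^2\le L$ everywhere, and the integral of $x^2$ over either variable is at most one for each value of the other. A function is *$(R,L)$-simple in mode 1* if it is a sum of at most $R$ products $x(i,j)y(i,k)$ of $L$-tame functions. For modes 2 and 3, the variable shared by the two factors is $j$ and $k$ respectively.

**Lemma 1.** *Let $f_a$ be $(R,L)$-simple in mode $a$, for $a=1,2,3$. Let $\xi>0$ and $\Lambda=9R^5L/\xi^2$. For every function $g$ on $\Omega$ there is a function $\psi$ with the following properties.*

1. *$\langle g-\psi,\psi\rangle=0$ and $\|g-\psi\|^2\le\sum_a\|g-f_a\|^2+\xi$.*
2. *$\psi$ is a sum of at most $3\Lambda^2$ pairwise orthogonal functions $w(i)u(j)v(k)$.*
3. *Let $Z\subset\Omega$ be defined by a condition on two variables. Suppose that, when either is fixed, the admissible values of the other have weight at most $\kappa$. Then $\|\psi\mathbf 1_Z\|\le3\sqrt{\Lambda\kappa}\,\|g\|$.*

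*Proof.* Write $f_1=\sum_sx_s(i,j)y_s(i,k)$ and $f_2=\sum_tx'_t(i,j)y'_t(j,k)$. Consider the positive semidefinite operator on $L^2(\Omega_3)$ with kernel
$$\Sigma(k,k')=\sum_s\int y_s(i,k)\,y_s(i,k')\,di .$$
Let $\Pi_3$ be its spectral projection on the eigenvalues above $\beta=R/\Lambda$. Since $\Sigma(k,k)\le R$, an orthonormal eigenbasis $(v_l)$ of the range satisfies $\sum_lv_l(k)^2\le\Lambda$ for every $k$. Consequently
$$\operatorname{rank}\Pi_3\le\Lambda,\qquad z(k)^2\le\Lambda\|z\|^2\quad\text{for }z\in\operatorname{range}\Pi_3.\tag{3}$$

We let $\Pi_3$ act on the third variable of functions on $\Omega$. For all $s$ and $t$,
$$\iint(x_sx_t')^2\,di\,dj\le L,\qquad\iint\big\langle y_s(i,\cdot),(I-\Pi_3)y_t'(j,\cdot)\big\rangle^2\,di\,dj\le\beta .$$
The second bound holds because $(I-\Pi_3)\Sigma(I-\Pi_3)\le\beta I$. The Cauchy–Schwarz inequality gives
$$|\langle f_1,(I-\Pi_3)f_2\rangle|\le R^2\sqrt{L\beta}=\xi/3.\tag{4}$$
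Rotating the modes gives $\Pi_1$ for the pair $(f_2,f_3)$ and $\Pi_2$ for the pair $(f_3,f_1)$, with the same properties.

The three projections act on different variables, so they commute. For $U\subset\{1,2,3\}$, the operators
$$\Pi_U=\prod_{c\in U}\Pi_c\prod_{c\notin U}(I-\Pi_c)$$
are mutually orthogonal projections with sum $I$. Define
$$\psi=\sum_{|U|\ge2}\Pi_Ug=\Pi_2\Pi_3g+\Pi_1(I-\Pi_2)\Pi_3g+\Pi_1\Pi_2(I-\Pi_3)g .$$
The three terms on the right are orthogonal, and each lies in the range of two of the $\Pi_c$. Expanding each in orthonormal bases of those two ranges proves property 2.

For property 3, each term lies in the range of $\Pi_c$ for one of the two variables defining $Z$. By (3), applied on each fiber in direction $c$, its squared norm on $Z$ is at most $\Lambda\kappa\|g\|^2$. The triangle inequality concludes.

It remains to prove the inequality in property 1. Fix $U$ and put $g^U=\Pi_Ug$ and $f_a^U=\Pi_Uf_a$. We claim that
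$$\mathbf 1_{|U|\le1}\|g^U\|^2\le\sum_a\|g^U-f_a^U\|^2+\sum_{c\notin U}\langle f_{c+1}^U,f_{c+2}^U\rangle,\tag{5}$$
with subscripts taken modulo 3. Expanding both sides verifies the identity
$$\sum_a\|g^U-f_a^U\|^2+\sum_{a<b}\langle f_a^U,f_b^U\rangle-\|g^U\|^2=\frac12\Big\|2g^U-\sum_af_a^U\Big\|^2+\frac12\sum_a\|f_a^U\|^2 .$$

- For $U=\emptyset$, the identity gives (5) directly.
- For $|U|=1$, one scalar product is omitted in (5). It is at most $\frac12\sum_a\|f_a^U\|^2$, so the identity again suffices.
- For $|U|=2$, one scalar product remains, and
$$\|g^U-f_a^U\|^2+\|g^U-f_b^U\|^2+\langle f_a^U,f_b^U\rangle\ge\tfrac12\|f_a^U-f_b^U\|^2+\langle f_a^U,f_b^U\rangle\ge0.$$
- For $|U|=3$, the right side of (5) is a sum of squares.

Sum (5) over $U$. The left sides add up to $\|g-\psi\|^2$. The scalar products add up to $\sum_c\langle f_{c+1},(I-\Pi_c)f_{c+2}\rangle$, which is at most $\xi$ by (4). ∎

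## B Covering the balanced entries

### B.1 Slice approximations

Normalize $\|\mathcal T\|_F=1$ and delete the zero slices. Fix
$$\delta=\eta/16,\qquad\theta=\delta/r,\qquad K=\theta^{-1}\delta^{-2}.$$
Let $p(i,j,k)=\mathcal T(i,j,k)^2$, with marginals $p_i,p_j,p_k,p_{ij},p_{ik},p_{jk}$. The word *mass* refers to $p$ and its marginals unless stated otherwise. Put
$$\pi(i,j,k)=p_ip_jp_k,\qquad h_{ij}=\frac{p_{ij}}{p_ip_j},\qquad H=\max(h_{ij},h_{ik},h_{jk}),$$
where $h_{ik}$ and $h_{jk}$ are defined like $h_{ij}$. Note that $\sum_ip_ih_{ij}=\sum_jp_jh_{ij}=1$. Hence
$$q_1=\pi h_{ij}h_{ik},\qquad q_2=\pi h_{ij}h_{jk},\qquad q_3=\pi h_{ik}h_{jk}$$
are probability distributions.

In the singular value decomposition of $T_i$, keep the terms $\sigma_s\mathbf u_s\mathbf v_s^t$ with $\sigma_s^2\ge\theta p_i$. There are at most $1/\theta$ of them. Let $\mathcal A_1$ be the tensor formed by these truncated slices. Set
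$$x_s(i,j)=\frac{\sigma_s\mathbf u_s(j)}{\sqrt{p_ip_j}},\qquad y_s(i,k)=\frac{\sqrt\theta\,\mathbf v_s(k)}{\sqrt{p_k}}$$
for the terms kept, and zero otherwise. The squared row and column norms of $T_i$ are $p_{ij}$ and $p_{ik}$, so
$$\mathcal A_1=\sqrt{\pi/\theta}\sum_{s\le1/\theta}x_s(i,j)y_s(i,k),\qquad\sum_sx_s^2\le h_{ij},\qquad\sum_sy_s^2\le h_{ik}.\tag{6}$$
Define $\mathcal A_2$ and $\mathcal A_3$ likewise. The discarded eigenvalues among the first $r$ of each slice contribute at most $r\theta=\delta$ per mode. With the Cauchy–Schwarz inequality in (6), this gives
$$\|\mathcal A_a\|_F\le1,\qquad\|\mathcal T-\mathcal A_a\|_F^2\le1-\rho_a+\delta,\qquad\mathcal A_a^2\le q_a/\theta\ \text{ entrywise}.\tag{7}$$

Define, entrywise, $\varphi=\mathcal T^2-\sum_a(\mathcal T-\mathcal A_a)^2$. For a set $X$ of triples, $\varphi(X)$ denotes the sum over $X$, and likewise for other functions. Then
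$$\varphi\le p,\qquad\sum_{i,j,k}\varphi\ge\rho_1+\rho_2+\rho_3-2-3\delta.\tag{8}$$

A triple is *balanced* if $p>0$ and $q_a/K\le p\le Kq_a$ for $a=1,2,3$. Let $S$ be the set of balanced triples. On $S$, any two of $h_{ij},h_{ik},h_{jk}$ differ by a factor at most $K^2$, because their ratios are ratios of the $q_a$.

**Lemma 2.** *If $X\cap S=\emptyset$, then $\varphi(X)\le5\delta$.*

*Proof.* If $p=0$, then $\varphi\le0$. If $p<q_a/K$ for some $a$, then $\varphi\le\delta q_a$. If $p>Kq_a$ for some $a$, then $|\mathcal A_a|\le\delta|\mathcal T|$ by (7), so $\varphi\le p-(1-\delta)^2p\le2\delta p$. Thus $\varphi\le\delta(2p+q_1+q_2+q_3)$ outside $S$. ∎

### B.2 Finding boxes

Put $\alpha=\delta^3K^{-75}$ and $M=K/\alpha^2$.

**Lemma 3.** *Let $S'\subset S$ with $p(S')>3\delta$. There are a number $V>0$ and a box $B$, each side of which has mass at most $V$, such that*
$$p\big(S'\cap B\cap\{VH\le M\}\big)\ge V/M .$$

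*Proof.* We first prune $S'$. Whenever a fiber meets the current set in a nonempty set of mass less than $\delta$ times the mass of the fiber, remove that intersection. Each fiber is used at most once, and the masses of all fibers add up to 3. A nonempty set $S''$ therefore remains. Every fiber that meets $S''$ has at least a fraction $\delta$ of its mass in $S''$.

Choose $(i_0,j_0,k_0)\in S''$, and put $h=h_{i_0j_0}$ and $V=K^6/h$. Starting from this triple, change the third index, then the second, then the first, always staying in $S''$. The possible endpoints form the set
$$W=\{(i,j,k):\ (i_0,j_0,k),\ (i_0,j,k),\ (i,j,k)\in S''\}.$$
Consecutive triples share a pair of indices. So at every triple visited, the three values of $h_{\cdot\cdot}$ lie in $[K^{-6}h,K^6h]$, and $p\le K^{13}h^2\pi$.

Consider one step, with fixed indices $x,y$ and free index $z$. Summing over the admissible $z$ gives
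$$K^{13}h^2p_xp_y\sum_zp_z\ \ge\ \delta p_{xy}\ \ge\ \delta K^{-6}h\,p_xp_y .$$
The admissible $z$ thus have mass at least $\delta K^{-25}V$. Using this at all three steps yields $\pi(W)\ge\alpha V^3$.

For an index $x$, let $\Gamma_a(x)$ be the set of indices $y$ of another mode $a$ with $h_{xy}\ge1/V$. By Markov's inequality it has mass at most $V$. Every $(i,j,k)\in W$ satisfies
$$j\in\Gamma_2(i_0),\qquad k\in\Gamma_3(i_0),\qquad i\in\Gamma_1(j)\cap\Gamma_1(k).\tag{9}$$

Let $w(i,k)$ be the mass of $\{j:(i,j,k)\in W\}$. By (9), the sum of $p_ip_k$ over the pairs with $w(i,k)>0$ is at most $V^2$. The Cauchy–Schwarz inequality gives
$$\alpha^2V^4\le\sum_{i,k}p_ip_k\,w(i,k)^2=\sum_{j'\in\Gamma_2(i_0)}p_{j'}\,\pi(W_{j'}),$$
where $W_{j'}=\{(i,j,k)\in W:(i,j',k)\in W\}$. Hence $\pi(W_{j'})\ge\alpha^2V^3$ for some $j'$.

By (9), $W_{j'}$ is contained in $B=\Gamma_1(j')\times\Gamma_2(i_0)\times\Gamma_3(i_0)$. On $W_{j'}$ we have $VH\le K^{12}\le M$ and $p\ge q_1/K\ge\pi/(KV^2)$. Therefore $p(W_{j'})\ge\alpha^2V/K=V/M$. ∎

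**Lemma 4.** *Let $\Delta=\lceil3M/\delta\rceil$. There is a finite, possibly empty, list of boxes $B_t$ and positive numbers $V_1\le V_2\le\cdots$ such that:*

1. *each side of $B_t$ has mass at most $V_t$, and $\sum_tV_t\le M$;*
2. *each index belongs to a side of at most $\Delta$ boxes;*
3. *with $G_t=B_t\setminus\bigcup_{s<t}B_s$, the sets $G_t\cap\{V_tH\le M\}$ cover $S$ except for mass at most $4\delta$.*

*Proof.* Start with $S'=S$. While $p(S')>3\delta$, apply Lemma 3 and remove $B\cap\{VH\le M\}$ from $S'$. The removed pieces are disjoint and nonempty, and have masses at least $V/M$. This proves termination and property 1.

The masses of all sides add up to at most $3M$. The indices lying in more than $\Delta$ sides thus have total mass at most $\delta$. Delete them from all boxes, and discard any box that becomes empty. This gives property 2 and uncovers mass at most $\delta$.

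Finally, sort the boxes by increasing $V_t$. A triple of $B_t\cap\{V_tH\le M\}$ belongs to $G_s$ for some $s\le t$, and then $V_sH\le M$. This proves property 3. ∎

## C Proofs of theorems

### C.1 Proof of Theorem 3.1

We keep the notation of section B and set
$$\xi=\frac\delta{4M},\qquad R=2^\Delta\lceil1/\theta\rceil^2,\qquad Q=\frac{729R^5}{\xi^4}.$$

*Choice of the cut-off.* For $L\ge M$, split each $G_t$ into
$$D_t=G_t\cap\{V_tH\le L\},\quad E_t=G_t\cap\{L<V_tH\le QL\},\quad Z_t=G_t\cap\{V_tH>QL\}.$$
Let $D$ and $E$ be the unions of the $D_t$ and of the $E_t$. The function $\nu=\mathcal T^2+\sum_a\mathcal A_a^2$ has total sum at most 4. Since the $G_t$ are disjoint, so are the sets $E$ obtained for $L=MQ^\ell$, $0\le\ell<\lceil4/\delta^2\rceil$. We fix one of these values of $L$ for which
$$\nu(E)\le\delta^2.\tag{10}$$
The balanced triples outside $D$ have mass at most $4\delta$ by Lemma 4. With (8) and Lemma 2, this gives
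$$\varphi(D)\ge\rho_1+\rho_2+\rho_3-2-12\delta.\tag{11}$$

*Rescaling one box.* Fix $t$ and write $V=V_t$. Take $\Omega=B_t$, with weights $p_i/V$, $p_j/V$ and $p_k/V$. To a tensor $\mathcal X$ associate the function $\widehat{\mathcal X}=V\mathcal X/\sqrt\pi$ on $\Omega$. This correspondence and its inverse preserve rank one, and
$$\|\mathcal X\mathbf 1_{B_t}\|_F^2=V\|\widehat{\mathcal X}\|^2.$$
In particular $\|\widehat{\mathcal T}\|\le1$. The integral of $Vh_{ij}$ over either variable is at most one, and the same holds for the other two pairs.

Define
$$f_1=\widehat{\mathcal A}_1\,\mathbf 1_{G_t}\,\mathbf 1_{Vh_{ij}\le L}\,\mathbf 1_{Vh_{ik}\le L},$$
and define $f_2,f_3$ symmetrically. We check that $f_1$ is $(R,L)$-simple in mode 1.

- By (6), the functions $\sqrt Vx_s\mathbf 1_{Vh_{ij}\le L}$ and $\sqrt Vy_s\mathbf 1_{Vh_{ik}\le L}$ are $L$-tame, and there are at most $1/\theta$ values of $s$.
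- For fixed $i$, at most $\Delta$ boxes have $i$ in their first side. So $\mathbf 1_{G_t}(i,\cdot,\cdot)$ expands into at most $2^\Delta$ signed products of an indicator in $j$ and an indicator in $k$. Multiplication by these preserves tameness.
- The factor $\theta^{-1/2}$ is absorbed by splitting each term into $\lceil1/\theta\rceil$ equal parts.

The same argument applies to $f_2$ and $f_3$. Apply Lemma 1 to $g_t=\widehat{\mathcal T}\mathbf 1_{D_t}$, and call the result $\psi_t$.

*The set $Z_t$ is negligible.* It is contained in the union of $\{Vh_{ij}>QL\}$, $\{Vh_{ik}>QL\}$ and $\{Vh_{jk}>QL\}$. By Markov's inequality, each satisfies the hypothesis of property 3 of Lemma 1 with $\kappa=1/(QL)$. Therefore
$$\|\psi_t\mathbf 1_{Z_t}\|\le9\sqrt{\Lambda/(QL)}=\xi.\tag{12}$$
The function $f_1$ vanishes on the first two of these sets. On the third, each of its products $xy$ satisfies
$$\iiint x(i,j)^2y(i,k)^2\,\mathbf 1_{Vh_{jk}>QL}\ \le\ L\cdot\frac1{QL}\iint x^2\ \le\ \frac1Q .$$
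By symmetry, $\sum_a\|f_a\mathbf 1_{Z_t}\|^2\le3R^2/Q\le\xi$.

*The energy found in one box.* We have $f_a=\widehat{\mathcal A}_a$ on $D_t$, $|f_a|\le|\widehat{\mathcal A}_a|$ on $E_t$, and $f_a=0$ outside $G_t$. Property 1 of Lemma 1 thus gives
$$V_t\|\psi_t\|^2\ \ge\ V_t\Big(\|g_t\|^2-\sum_a\|g_t-f_a\|^2-\xi\Big)\ \ge\ \varphi(D_t)-\nu(E_t)-2\xi V_t.\tag{13}$$

*Adding the boxes.* Let $\mathcal X$ equal $\sqrt\pi\,\psi_t/V_t$ on each $G_t$, and zero elsewhere. Put $\Psi=\sum_tV_t\|\psi_t\|^2$. Then
$$\|\mathcal X\|_F^2\le\Psi\le\sum_tV_t\|g_t\|^2=p(D)\le1.$$
We split $\langle\mathcal T,\mathcal X\rangle$ into three parts. The set $D$ contributes $\sum_tV_t\langle g_t,\psi_t\rangle=\Psi$. The set $E$ contributes at least $-\delta$, by (10). The sets $Z_t$ contribute at least $-\xi M$ in total, by (12). Using (13) and then (11),
$$\begin{aligned}
1-\|\mathcal T-\mathcal X\|_F^2&=2\langle\mathcal T,\mathcal X\rangle-\|\mathcal X\|_F^2\ \ge\ \Psi-2\delta-2\xi M\\
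&\ge\varphi(D)-\delta^2-2\delta-4\xi M\ \ge\ \rho_1+\rho_2+\rho_3-2-16\delta .
\end{aligned}$$
Since $16\delta=\eta$, this is the share required in (1).

*The overlap.* By inclusion–exclusion,
$$\mathbf 1_{G_t}=\sum_{U\subset[t-1]}(-1)^{|U|}\,\mathbf 1_{B_t\cap\bigcap_{s\in U}B_s},$$
and every set on the right is a box. Multiply this identity by the expansion of $\psi_t$ in property 2 of Lemma 1. This writes $\mathcal X$ as a sum of rank-one tensors $\mathcal X_\ell$. A given index belongs to a side of the box labelled $(t,U)$ for fewer than $2^\Delta$ pairs $(t,U)$, by Lemma 4. The overlap is therefore at most $3\Lambda^22^\Delta$.

Let $N$ be this number, rounded up, for the largest allowed value of $L$. The quantities $M$, $\Delta$, $\log Q$ and $\log L$ are all at most $(r/\eta)^{O(1)}$, and hence so is $\log N$. ∎

The construction is effective. Lemma 4 takes at most $m_1m_2m_3$ rounds, each of polynomial cost. Lemma 1 takes three spectral decompositions per box. The nonempty intersections of boxes can be listed index by index. This gives the complexity stated in section 3.

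### C.2 Proof of Corollary 3.2

The hypothesis forces $\eta\le1/2$. Take $\mathcal X=\sum_\ell\mathcal X_\ell$ from section C.1, so that $\langle\mathcal T,\mathcal X\rangle\ge\eta/2$. The rank-one terms of each $\psi_t$ are orthogonal, and each triple lies in at most $2^\Delta$ of the boxes labelled $(t,U)$. Thus
$$\sum_\ell\|\mathcal X_\ell\|_F^2\le2^\Delta\Psi\le N.$$

Let every index independently choose at most one of the terms whose factor is nonzero at that index, each with probability exactly $1/N$. Restrict each $\mathcal X_\ell$ to the indices that chose it, and let $\mathcal X'$ be the sum. Then $\mathcal X'$ has overlap one, and
$$\mathbb E\mathcal X'=N^{-3}\mathcal X,\qquad\mathbb E\|\mathcal X'\|_F^2=N^{-3}\sum_\ell\|\mathcal X_\ell\|_F^2\le N^{-2}.$$
Taking expectations in $\langle\mathcal T,\mathcal X'\rangle\le\sqrt{\tau_1}\,\|\mathcal X'\|_F$ gives $\tau_1\ge\eta^2/(4N^4)$. ∎

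### C.3 Proof of Proposition 3.3

Give each mode the uniform probability measure, and rescale $\mathcal T$ to a function $g$ with $\|g\|=1$ and $|g|\le\omega$. View each slice as an integral operator, and keep its singular terms $\sigma u\otimes v$ with $\sigma^2\ge\theta'=\eta/(6r)$. There are at most $\omega^2/\theta'$ of them. The singular vector equations give $|\sigma u|\le\omega$ and $|v|\le\omega/\sqrt{\theta'}$ pointwise.

The resulting functions $f_a$ are therefore $(R,1)$-simple with $R=\lceil\omega^2/\theta'\rceil^2$. They satisfy $\|g-f_a\|^2\le1-\rho_a+\eta/6$. Lemma 1 with $\xi=\eta/2$ proves the first claim.

For the second, let primes denote images under $I-\Pi_3$. Expanding $\|g'-f_1'-f_2'\|^2\ge0$ and using (4) gives
$$\|g'\|^2\le\|g'-f_1'\|^2+\|g'-f_2'\|^2+2\langle f_1',f_2'\rangle\le2-\rho_1-\rho_2+\eta .$$
By (3), $\Pi_3g$ is a sum of at most $\Lambda$ terms of the required form. ∎

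### C.4 Proofs of Theorems 4.1 and 4.2

Write $+$, $-$ and $*$ for the positive half, the negative half and the whole index set. The tensors $\mathcal Y_1,\mathcal Y_2,\mathcal Y_3$ have energy $2n^2$ each. They are supported in the pairwise disjoint boxes $(*,+,-)$, $(-,*,+)$ and $(+,-,*)$. Within its box, every mode-$a$ slice of $\mathcal Y_a$ is the identity matrix of order $n$. A matrix of rank at most $N$ has squared distance at least $n-N$ from that identity. Hence, for any real weights $\gamma_a$ and any triclustering $\mathcal X$ of overlap $N$,
$$\Big\|\sum_a\gamma_a\mathcal Y_a-\mathcal X\Big\|_F^2\ge\Big(1-\frac Nn\Big)\Big\|\sum_a\gamma_a\mathcal Y_a\Big\|_F^2 .\tag{14}$$

*Proof of Theorem 4.1.* Choose $0\le e_a\le1-\rho_a^*$ with sum $e=\min(1,\sum_a(1-\rho_a^*))$, and set $\gamma_a^2=e_a/(2n^2)$. Extend $\sum_a\gamma_a\mathcal Y_a$ by one new index in each mode. Put $\sqrt{1-e}$ at the triple of new indices, and zero at all other new entries. The resulting tensor $\mathcal T$ has norm one.

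Each mode-$a$ slice of $\mathcal T-\gamma_a\mathcal Y_a$ is supported on a single row or a single column. Thus $\rho_a\ge1-e_a\ge\rho_a^*$. By (14), $\tau_N\le1-e+N/n$. Finally, $1-e=(\rho_1^*+\rho_2^*+\rho_3^*-2)_+$. ∎

*Proof of Theorem 4.2.* The tensor is invariant under rotation of the modes. It is also invariant under exchanging two modes while exchanging all signs. It therefore suffices to analyse mode 1 with the matrices $T_i^tT_i$. Let $P_+$ and $P_-$ be the coordinate projections on the two halves, and let $\mathbf 1\in\mathbb R^{2n}$ be the all-ones vector.

For $i=s^+$, the slice consists of a row of ones at $j=s^-$ and an identity block on $(+,-)$. Thus $T_i^tT_i=\mathbf 1\mathbf 1^t+P_-$, independently of $s$. This matrix has trace $3n$ and top eigenvalue $\lambda\ge2n$. Its entries are positive, so $\lambda$ is simple. By symmetry, its top eigenvector $\mathbf v$ is constant on each half.

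For $i=s^-$, the slice consists of a column of ones at $k=s^+$ and the same identity block. Now $T_iT_i^t=\mathbf 1\mathbf 1^t+P_+$, which has the same trace and the same top eigenvalue. This proves claim 1.

Let $\mathbf u$ be the top unit eigenvector of the last matrix. The top eigenvector of $T_i^tT_i$ for $i=s^-$ is
$$T_i^t\mathbf u/\sqrt\lambda=\zeta\,\mathbf e_{s^+}+\mathbf z.$$
Here $\mathbf e_{s^+}$ is a coordinate vector, $\zeta$ and $\mathbf z$ do not depend on $s$, and $\mathbf z$ is supported on the negative half with $\|\mathbf z\|_2^2\le1/\lambda$. The number $c=|\langle\mathbf v,\zeta\mathbf e_{s^+}+\mathbf z\rangle|$ does not depend on $s$ either. The marginal sums are therefore
$$d_{s^+}=n+nc,\qquad d_{s^-}=1+(n-1)\|\mathbf z\|_2^2+nc<\tfrac32+nc .$$
They take exactly two values, so the largest gap selects the positive half. Its marginal sums are equal, so nothing is discarded, and all its similarities equal one. This proves claim 2.

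The selected sub-cube is one of the eight products of halves. The tensor vanishes on $(+,+,+)$ and $(-,-,-)$, and is a stack of identity matrices on each of the other six. Together with (14), this proves claim 3. ∎

### C.5 Proof of Proposition 4.3

The mode-2 slices have rank one. A mode-1 slice is $n^{-1/2}\mathbf 1\mathbf 1^t+I$ with some rows negated. A mode-3 slice is the orthogonal matrix $O/\sqrt n$ times a diagonal matrix with one entry $\sqrt n+1$ and all others equal to 1. In both cases the singular values are $\sqrt n+1,1,\dots,1$. Hence
$$\rho_1=\rho_3=\frac{(\sqrt n+1)^2}{2n+2\sqrt n}=\frac{1+n^{-1/2}}2,\qquad\|\mathcal T\|_F^2\ge2n^2 .$$

The mode-3 slices of $n^{-1/2}O_{ij}$ and the mode-1 slices of $O_{ij}\mathbf 1_{j=k}$ are orthogonal matrices. The scalar product of an orthogonal matrix with a matrix $X$ of rank at most $N$ is at most $\sqrt N\|X\|_F$ in absolute value. Summing over slices gives $|\langle\mathcal T,\mathcal X\rangle|\le2\sqrt{Nn}\,\|\mathcal X\|_F$ for every triclustering of overlap $N$. Thus $\tau_N\le2N/n$. ∎

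### C.6 Proof of Theorem 4.4

Let $\mathbf x$ be uniform on $\{-1,1\}^n$. Obtain $\mathbf y$ by flipping each coordinate independently with probability $(1-\gamma)/2$. We use Bonami's inequality [4], see also [14, Chapter 9]: for every real function $f$ on the cube,
$$\big\|\mathbb E[f(\mathbf x)\mid\mathbf y]\big\|_{L^2}\le\|f\|_{L^{1+\gamma^2}}.$$
With the Cauchy–Schwarz inequality, it gives for all sets $I,J$
$$\mathbb P(\mathbf x\in I,\ \mathbf y\in J)\le\mathbb P(\mathbf x\in I)^{1/2+b}\,\mathbb P(\mathbf y\in J)^{1/2}.\tag{15}$$

Define a tensor of norm one by
$$\mathcal T_n(x,y,k)=\sqrt{\mathbb P(\mathbf x=x,\mathbf y=y)}\ \frac{x_k}{\sqrt n}.$$
Its mode-1 slices have rank one. For the mode-2 slice at $y$,
$$T_y^tT_y=2^{-n}n^{-1}\big(\gamma^2yy^t+(1-\gamma^2)I\big).$$
Therefore $\rho_2\ge\gamma^2$.

Let $\mathcal X$ be a biclustering of overlap $N$. For a set $U$ of its terms, let $P_U$ be the orthogonal projection on the span of $\{\mathbf v_t:t\in U\}$. The fiber $\mathcal X(x,y,:)$ lies in the range of $P_{U(x,y)}$, where $U(x,y)=\{t:x\in I_t,\ y\in J_t\}$. Consequently
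$$1-\|\mathcal T_n-\mathcal X\|_F^2\le n^{-1}\,\mathbb E\|P_{U(\mathbf x,\mathbf y)}\mathbf x\|_2^2 .$$

For $1\le|U|\le N$, put
$$I_U=\Big\{x\in\bigcap_{t\in U}I_t:\ \|P_Ux\|_2^2\ge\sqrt n\Big\},\qquad J_U=\bigcap_{t\in U}J_t .$$
Since $\mathbb E\|P_U\mathbf x\|_2^2\le N$, Markov's inequality gives $\mathbb P(\mathbf x\in I_U)\le N/\sqrt n$. Each point belongs to at most $2^N$ of the sets $I_U$, and to at most $2^N$ of the sets $J_U$. By (15) and the Cauchy–Schwarz inequality,
$$\begin{aligned}
1-\|\mathcal T_n-\mathcal X\|_F^2&\le n^{-1/2}+\sum_U\mathbb P(\mathbf x\in I_U,\ \mathbf y\in J_U)\\
&\le n^{-1/2}+(N/\sqrt n)^b\sum_U\sqrt{\mathbb P(\mathbf x\in I_U)\,\mathbb P(\mathbf y\in J_U)}\\
&\le n^{-1/2}+2^N(N/\sqrt n)^b .\qquad∎
\end{aligned}$$
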